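# Tight cube-root integrality gaps for chance constrained quadratic knapsacks with small items and nondegenerate normal rows

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case strength of semidefinite relaxations for a class of 0–1 quadratic programs with a joint chance constraint. A quadratic form with nonnegative coefficients in $n$ variables is maximized. The $K$ random rows are normal with nonnegative means and may depend on each other in any way. The probability level is fixed above $1/2$, the correlation matrix of each row has eigenvalues bounded away from zero, and items are smaller than capacities by a factor of order $\log^2(nK)$. Up to powers of $\log(nK)$, we prove three bounds. The third level of the Lasserre hierarchy has integrality gap at most $n^{1/3}$. Level $r$ has gap at least $(n/r)^{1/3}$, already with one row. A randomized algorithm attains the ratio $(n/r)^{1/3}$ in time $n^{O(r)}$ times a polynomial in the input length.

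**Keywords** Chance constraints · Quadratic knapsack · Semidefinite programming · Integrality gap · Approximation algorithms

## 1 Introduction

We consider the *chance constrained quadratic knapsack problem*

$$\mathrm{OPT}=\max\ x^TQx\quad\text{subject to}\quad \Pr\{Tx\le d\}\ge p,\quad x\in\{0,1\}^n. \tag{1}$$

Here $Q\ne0$ is symmetric with nonnegative entries, linear profits being placed on its diagonal, and $d\in\mathbb R^K$ is positive. Row $k$ of $T$ is normal with mean $\mu_k\ge0$ and covariance matrix $\Sigma_k$, whose entries may have either sign. The joint law of the rows is arbitrary. Deterministic knapsack constraints are rows with $\Sigma_k=0$. Equality constraints are not treated.

We fix $p\in(1/2,1)$ and $\lambda\in(0,1)$, and all constants may depend on these two numbers only. Put $L=\ln(3nK)$ and $\theta=1/(C_0L^2)$, where $C_0$ is a sufficiently large constant. We assume, for all $k$ and $i$:

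- **(A1)** *Nondegenerate noise:* $\Sigma_k\succeq\lambda\,\mathrm{Diag}(\Sigma_k)$.
- **(A2)** *Small items:* $\mu_{ki}\le\theta d_k$ and $\sqrt{(\Sigma_k)_{ii}}\le\theta d_k$.

Without a restriction such as (A2), problem (1) contains the maximum stable set problem.

Cheng, Houda and Lisser [6] derived linear and semidefinite relaxations of chance constrained 0–1 quadratic programs under a Gumbel–Hougaard copula. On knapsack instances with up to 50 variables, they observed gaps of about 5–20% for the semidefinite bound and 27–40% for the linear one. Their study raises two questions. What can a semidefinite bound guarantee, and how much can be gained by strengthening it?

Guarantees are known in special cases. For a linear objective, Goyal and Ravi [9] gave an approximation scheme with independent normal weights, and Klimm et al. [13] gave constant ratios under convex quadratic constraints with nonnegative coefficients. For quadratic objectives and deterministic rows, Kapoor and Kaul [12] used second-order cone programming (SOCP), and Taylor [19] obtained the ratio $O(n^{2/5+\epsilon})$ for one row.

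The best understood quadratic case is densest $k$-subgraph. Its basic semidefinite relaxation can have a gap of order $n^{1/3}$ [8], but the ratio $n^{1/4+\epsilon}$ is attainable in polynomial time [3]. Polynomial gaps for high levels of the Lasserre hierarchy were found in [4], and Jones et al. [11] reached the exponent $1/4$.

We show that, under (A1)–(A2) and with polynomially many rows, the exponent for (1) is exactly $1/3$ at every fixed level from the third on. The upper bound holds for every dependence between the rows, while the lower bound needs only one row. We also prove the lower bound $(n/r)^{1/3}$ for level $r$ and match it by an algorithm of size $n^{O(r)}$, both up to logarithmic factors. The lower bounds are unconditional statements about relaxations, and do not assert NP-hardness.

Section 2 gives the rounding procedure and the algorithm. Section 3 bounds the gap of the third level, and Sect. 4 constructs the worst-case instances. Throughout, $z=\Phi^{-1}(p)>0$, where $\Phi$ is the standard normal distribution function.

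## 2 SOCP formulations

### 2.1 Rounding under arbitrary row dependence

If $x$ is feasible for (1), each row holds with probability at least $p$. Hence

$$\mu_k^Tx+z\sqrt{x^T\Sigma_kx}\le d_k\qquad\forall k. \tag{2}$$

By (A1) and $x_i^2=x_i$, such an $x$ belongs to the convex set $P$ of all $y\in[0,1]^n$ with

$$\mu_k^Ty\le d_k,\qquad z^2y^T\Sigma_ky\le d_k^2,\qquad \lambda z^2\sum_i(\Sigma_k)_{ii}\,y_i\le d_k^2\qquad\forall k. \tag{3}$$

**Definition 1** A *fractional matching under* $y$ is a nonnegative matrix $M$ with $\sum_j(M_{ij}+M_{ji})\le y_i$ for all $i$. We put
$$\nu(y)=\max\Big\{y^TQy,\ \max_M\,\langle Q,M\rangle\Big\},$$
where $M$ ranges over these matchings.

We use the following Bernstein inequality, a consequence of [15, Theorem 3.4].

**Proposition 1** *Consider a martingale in a Euclidean space that starts at $0$ and ends at $Y$. Suppose that its differences have norm at most $B$, and that their conditional second moments sum to at most $v$ almost surely. Then*
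$$\Pr\{\|Y\|\ge s\}\le2\exp\Big(-\frac{s^2}{2v+2Bs/3}\Big).$$

**Lemma 1** *Assume* (A2). *Given $y\in P$, a randomized polynomial-time algorithm finds, with probability at least $1-2^{-n}$, a feasible solution of* (1) *with $x^TQx\ge\theta^2\nu(y)/2$.*

*Proof* Let $u_{ki}=(\mu_{ki},\Sigma_k^{1/2}e_i)/d_k\in\mathbb R^{n+1}$, where $e_i$ is the $i$th unit vector. By (A2) and (3), there is a constant $C_1\ge1$ such that

$$\|u_{ki}\|\le2\theta,\qquad\Big\|\sum_iy_iu_{ki}\Big\|\le C_1,\qquad\sum_iy_i\|u_{ki}\|^2\le C_1. \tag{4}$$

Put $z'=\sqrt{2\ln(K/(1-p))}$ and $\varepsilon=1/(1+z')$, so that $\varepsilon^2=\Omega(1/L)$. Suppose that a binary vector $x$ satisfies

$$\Big\|\sum_ix_iu_{ki}\Big\|\le\varepsilon\qquad\forall k. \tag{5}$$

Then $\mu_k^Tx+z'\sqrt{x^T\Sigma_kx}\le d_k$, so each row fails with probability at most $(1-p)/K$. Thus $x$ is feasible, whatever the dependence between the rows.

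For large $C_0$, every set of at most two items satisfies (5). We may therefore assume that $\nu(y)\ge\max_{i,j}Q_{ij}$.

Take $M=0$ if $\nu(y)=y^TQy$, and otherwise take an optimal fractional matching. For each ordered pair $(i,j)$, draw the set $\{i,j\}$ independently with probability $\theta M_{ij}$. Item $i$ is covered with some probability $\beta_i\le\theta y_i$. Also draw each singleton $\{i\}$ independently with probability $(\theta y_i-\beta_i)/(1-\beta_i)\le\theta y_i$. Let $x$ indicate the union of all sets drawn.

By construction, $\mathbb Ex=\theta y$ and $\mathbb Ex_ix_j\ge\theta M_{ij}$. When $M=0$, the coordinates are independent. In both cases,
$$\mathbb E\,x^TQx\ge\theta^2\nu(y).$$

Fix $k$, reveal the draws one at a time, and consider the Doob martingale of $\sum_ix_iu_{ki}$. Changing the draw of a set $A$ changes this vector by at most $\sum_{i\in A}\|u_{ki}\|\le4\theta$. If $A$ is drawn with probability $p_A$, the corresponding difference has conditional second moment at most $2p_A\sum_{i\in A}\|u_{ki}\|^2$. Since $\sum_{A\ni i}p_A\le2\theta y_i$, these moments sum to at most $4\theta C_1$.

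For large $C_0$, the mean has norm at most $\theta C_1\le\varepsilon/2$. Proposition 1 then shows that (5) fails with probability at most
$$2K\exp\Big(-\frac{\varepsilon^2}{40C_1\theta}\Big)\le\frac{\theta^2}{4n^2}.$$
The last inequality holds for large $C_0$ because $\varepsilon^2/\theta=\Omega(C_0L)$.

We always have $x^TQx\le n^2\nu(y)$, so $x^TQx\ge\theta^2\nu(y)/2$ with probability at least $\theta^2/(2n^2)$. This event and (5) occur together with probability at least $\theta^2/(4n^2)$. Polynomially many repetitions complete the proof. □

### 2.2 A conditional formulation

It remains to find a point of $P$ with large $\nu$. We balance independent selection, matchings and neighborhoods of single items, as in the cube-root algorithms of [5,7]. To combine many neighborhoods, we use conditioning with a variance potential, as in [1].

For positive parameters $\alpha\le\beta$, $\kappa$ and $q'$, let $\mathcal C$ be the set of nonnegative $(y,a,b,X)$, with $X\in[0,1]^{n\times n}$, such that

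$$\begin{aligned}
&y\in P,\qquad a\le y,\qquad b\le y,\qquad \alpha a\le Qy,\qquad \sum_jb_j=\kappa,\qquad\langle Q,X\rangle\ge q',\\
&\sum_jQ_{ij}X_{ij}\le2\alpha a_i\quad\forall i,\qquad\sum_iQ_{ij}X_{ij}\le2\beta b_j\quad\forall j.
\end{aligned}\tag{6}$$

For each word $s$ of length at most $r$ over $\{1,\dots,n\}$, we seek a weight $\pi_s\ge0$ and a point $w^s=(y^s,a^s,b^s,X^s)\in\mathcal C$. We require $\pi_\emptyset=1$ and, for $|s|<r$ and all $i,j$,

$$\pi_{sj}=\frac{\pi_sb^s_j}{\kappa},\qquad\sum_l\pi_{sl}a^{sl}=\pi_sa^s,\qquad\pi_{sj}a_i^{sj}\ge\frac{\pi_sX^s_{ij}}{\kappa}. \tag{7}$$

In the variables $(\pi_s,\pi_sw^s)$, this is an SOCP feasibility problem with $n^{O(r)}$ variables. Lemma 1 uses (3) only up to constant factors. We may therefore replace the cones by rational polyhedral outer approximations of polynomial size [2], and solve the resulting linear program exactly.

**Theorem 1** *Assume* (A1)–(A2) *and let $1\le r\le n$. A randomized algorithm finds, with probability at least $1-2^{-n}$, a feasible solution of* (1) *with*
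$$\mathrm{OPT}\le O\big((n/r)^{1/3}L^7\big)\,x^TQx.$$
*Its running time is $n^{O(r)}$ times a polynomial in the input length.*

*Proof* Let $x^*$ be optimal and put $q=\mathrm{OPT}$. The numbers $q_i=(Qx^*)_i$, over the selected items, sum to $q$. Pairs containing an item with $q_i<q/(4n)$ contribute at most $q/2$. The other selected items fall into $O(L)$ dyadic classes according to $q_i$.

Consequently, there are powers of two $\alpha\le\beta$ and $q'=\Omega(q/L^2)$ such that the classes
$$I=\{i:x_i^*=1,\ \alpha\le q_i<2\alpha\},\qquad J=\{j:x_j^*=1,\ \beta\le q_j<2\beta\}$$
satisfy $\sum_{I\times J}Q_{ij}\ge q'$. With $\kappa=|J|$ we have $\kappa\beta\le q$.

For these parameters, (7) is feasible. Take $w^s=(x^*,\mathbf1_I,\mathbf1_J,\mathbf1_I\mathbf1_J^T)$ for all $s$, with $\pi_s=\kappa^{-|s|}$ for words over $J$ and $\pi_s=0$ otherwise. The parameters can be enumerated, since $\alpha,\beta,q'$ lie within a factor polynomial in $n$ of $\max Q_{ij}$.

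Take any solution of (7) for the correct parameters, and let $V$ be the largest $\nu(y^s)$ with $\pi_s>0$. If $V\ge q'/4$, Lemma 1 finishes the proof. Assume that $V<q'/4$.

Fix $s$ with $|s|<r$ and $\pi_s>0$, and drop the superscript $s$. Pairs with $X_{ij}<2a_ib_j$ contribute at most $2y^TQy\le q'/2$ to $\langle Q,X\rangle$. Hence the set
$$\mathcal E=\{(i,j):Q_{ij}X_{ij}>0,\ X_{ij}\ge2a_ib_j\}$$
contributes at least $q'/2$. On $\mathcal E$, (6) gives $a_i,b_j>0$, and (7) gives $a_i^{sj}-a_i\ge X_{ij}/(2b_j)$. Put
$$\Delta_s=\sum_j\frac{b_j}{\kappa}\|a^{sj}-a\|^2=\sum_j\frac{b_j}{\kappa}\|a^{sj}\|^2-\|a\|^2.$$
By (6), the numbers $Q_{ij}X_{ij}/(4\beta)$ form a fractional matching under $y$. We thus have
$$\sum_{\mathcal E}\frac{Q_{ij}X_{ij}}{a_i}\le2\alpha n,\qquad\sum_{\mathcal E}Q_{ij}a_ib_j\le V,\qquad\sum_{\mathcal E}\frac{X_{ij}^2}{b_j}\le4\kappa\Delta_s,\qquad\sum_{\mathcal E}Q_{ij}^2X_{ij}\le4\beta V.$$
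The product of the four summands is $(Q_{ij}X_{ij})^4$. Hölder's inequality and $\kappa\beta\le q$ yield

$$(q'/2)^4\le32\,nqV^2\,\alpha\Delta_s. \tag{8}$$

The weights of the words of each length sum to one. Also, $\alpha\|a^s\|^2\le(y^s)^TQy^s\le V$ whenever $\pi_s>0$. Telescoping gives
$$\sum_{|s|<r}\pi_s\,\alpha\Delta_s\le\sum_{|s|=r}\pi_s\,\alpha\|a^s\|^2\le V.$$
Together with (8), this gives $r(q')^4\le512\,nqV^3$. Hence $q=O\big((n/r)^{1/3}L^{8/3}\big)V$, and Lemma 1 loses a further factor $O(L^4)$. □

## 3 SDP relaxation

Condition (2) is equivalent to the nonnegativity of the polynomials

$$g_k=d_k-\mu_k^Tx,\qquad g_k'=(d_k-\mu_k^Tx)^2-z^2x^T\Sigma_kx. \tag{9}$$

These inequalities are valid for (1), and they describe it exactly when $K=1$.

**Definition 2** A *solution of level $r$* of the Lasserre hierarchy [14] is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2r$, modulo $x_i^2=x_i$, such that
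$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}f^2\ge0\quad(\deg f\le r),\qquad\tilde{\mathbb E}[g_kf^2]\ge0,\quad\tilde{\mathbb E}[g_k'f^2]\ge0\quad(\deg f\le r-1).$$
We write $\mathrm{SDP}_r$ for the maximum of $\tilde{\mathbb E}[x^TQx]$ over these solutions.

The values $\mathrm{SDP}_r$ are nonincreasing in $r$ and are at least $\mathrm{OPT}$.

**Theorem 2** *Under* (A1)–(A2),
$$\mathrm{SDP}_3\le2\theta^{-2}(32n)^{1/3}\,\mathrm{OPT}=O(n^{1/3}L^4)\,\mathrm{OPT}.$$

*Proof* Take a solution of level three. Put $y_i=\tilde{\mathbb E}x_i$, $X_{ij}=\tilde{\mathbb E}[x_ix_j]$ and $q=\langle Q,X\rangle$. A product of at most three factors of the form $x_i$ or $1-x_i$ equals its square, so its value under $\tilde{\mathbb E}$ is nonnegative. For $y_j>0$, define $a^j\in[0,1]^n$ by $a^j_i=X_{ij}/y_j$.

We first check that $a^j\in P$. The constraint $\tilde{\mathbb E}[g_kx_j]\ge0$ gives $\mu_k^Ta^j\le d_k$. Multiply the identity
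$$d_k^2-z^2x^T\Sigma_kx=g_k'+\sum_i\mu_{ki}x_i(d_k+g_k)$$
by $x_j$ and apply $\tilde{\mathbb E}$. This gives $z^2\langle\Sigma_k,Y\rangle\le d_k^2$ for $Y=\tilde{\mathbb E}[x_jxx^T]/y_j$. The matrix $Y$ has diagonal $a^j$ and satisfies $Y\succeq a^j(a^j)^T$. Together with (A1), this implies the other two inequalities in (3). The same argument without the factor $x_j$ gives $y\in P$.

Let $V$ be the largest of $\nu(y)$ and the $\nu(a^j)$. In the sums below, only pairs with $Q_{ij}X_{ij}>0$ are used. Define
$$q_i=\frac1{y_i}\sum_jQ_{ij}X_{ij},\qquad q_{ij}=\frac{\tilde{\mathbb E}[x_ix_j(Qx)_i]}{X_{ij}}\ge Q_{ij}>0.$$

Fix $i$, and let $f=\sum_jQ_{ij}x_j/q_{ij}$ and $Z_i=\tilde{\mathbb E}[x_if]$. The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$, followed by $2/(q_{ij}q_{il})\le q_{ij}^{-2}+q_{il}^{-2}$, gives
$$Z_i^2\le y_i\,\tilde{\mathbb E}[x_if^2]\le y_i\sum_{j,l}\frac{Q_{ij}Q_{il}}{q_{ij}^2}\,\tilde{\mathbb E}[x_ix_jx_l]\le y_iZ_i.$$
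Thus $Z_i\le y_i$, and therefore

$$\sum_{i,j}\frac{Q_{ij}X_{ij}}{q_{ij}\,y_i}\le n. \tag{10}$$

For fixed $j$, we have
$$\sum_i\frac{X_{ij}^2q_{ij}}{y_j}=\sum_ia_i^j\,\tilde{\mathbb E}[x_ix_j(Qx)_i]\le y_j\,(a^j)^TQa^j\le y_jV.$$
Since $\sum_jy_jq_j=q$, it follows that

$$\sum_{i,j}\frac{X_{ij}^2\,q_{ij}\,q_j}{y_j}\le qV. \tag{11}$$

Let $\mathcal E$ consist of the pairs with $q_i\le q_j$. By symmetry, it contributes at least $q/2$ to $\langle Q,X\rangle$. Put $M_{ij}=Q_{ij}X_{ij}/(2q_j)$ on $\mathcal E$ and $M_{ij}=0$ elsewhere. The $i$th row sum and the $i$th column sum of $M$ are each at most $y_i/2$, so $M$ is a fractional matching under $y$. Hence

$$\sum_{\mathcal E}\frac{Q_{ij}^2X_{ij}}{q_j}\le2V,\qquad\sum_{\mathcal E}Q_{ij}y_iy_j\le V. \tag{12}$$

The four summands in (10)–(12) have product $(Q_{ij}X_{ij})^4$. Hölder's inequality over $\mathcal E$ gives $(q/2)^4\le2nqV^3$, that is, $q\le(32n)^{1/3}V$. Finally, $V\le2\theta^{-2}\mathrm{OPT}$ by Lemma 1. □

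*Remark 1* The standard linearization of (9), of the kind used for the linear bound in [6], has no comparable guarantee. Let $n$ be even, $K=1$, $\mu_1=0$, and let all entries of $Q$ equal one. Take $\Sigma_1=ww^T+\tau I$, where $w\in\{\pm1\}^n$ has zero sum and the constant $\tau$ satisfies $\tau/(\tau+1)\ge\lambda$. Put $d_1=\lceil\sqrt{\tau+1}/\theta\rceil$.

Then (A1)–(A2) hold. Feasible solutions have $O(L^4)$ items, so $\mathrm{OPT}=O(L^8)$. Now set $x_i=X_{ii}=1/2$, set $X_{ij}=1/2$ when $w_i\ne w_j$, and set the remaining entries to zero. This point satisfies $\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}$, and $\langle\Sigma_1,X\rangle\le0$ for large $n$. Its value is at least $n^2/4$, so the linear gap is $\Omega(n^2/L^8)$.

## 4 Worst-case study

Our instances come from a bipartite graph with a Hadamard code at each vertex, in the manner of Tanner [18]. The relaxation behaves as if the codewords could agree along all edges, which would cancel the correlated part of the risk. We show that even mixtures of codewords cannot nearly agree, unless they are spread so thinly that they earn little profit.

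### 4.1 A signed graph

Let $\ell\ge8$, $D=2^\ell$ and $G=\mathbb F_2^\ell$. Put
$$R=2r\ell,\qquad m=C_2RD,$$
where $C_2$ is a sufficiently large absolute integer.

Let $W$ consist of $m$ left and $m$ right vertices. Each vertex $v$ has $D-1$ *ports* $(v,\alpha)$, with $\alpha\in G\setminus\{0\}$. The edges are the pairs of a perfect matching between left and right ports, so parallel edges are allowed.

For an edge set $F$, define $\partial F\in G^W$ by summing, at each vertex, the vectors $\alpha$ of the ports used by $F$. For $\chi\in G^W$, let $|\chi|$ be the number of its nonzero components.

**Lemma 2** *The matching can be chosen so that $|\partial F|>|F|/\ell$ whenever $1\le|F|\le2R$.*

*Proof* Choose the matching uniformly at random. Suppose that $F$ has $k$ edges, touches $j$ vertices, and has $b=|\partial F|\le k/\ell$. A touched vertex with zero sum uses at least three ports. Thus $2k\ge3(j-b)+b$, which gives $j\le3k/4$.

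We count the possible port sets of $F$ for given $k$ and $j$. There are at most $\binom{2m}{j}$ choices of vertices, $4^k$ choices of the numbers of ports used at them, and $2^k$ choices of the vertices with zero sum. At each zero-sum vertex, the last port is determined by the others. The ports can therefore be chosen in at most $D^{2k-j+b}\le2^kD^{2k-j}$ ways.

A given set of $k$ left ports is matched onto a given set of $k$ right ports with probability
$$\binom{m(D-1)}{k}^{-1}\le\Big(\frac{2k}{mD}\Big)^k.$$
Since $\binom{2m}{j}\le3^k(2m/k)^j$, the expected number of such sets $F$ is at most
$$192^k(kD/m)^{k-j}\le192^k(2/C_2)^{k/4}.$$
For large $C_2$, the sum of these bounds over $k\ge1$ and $1\le j\le k$ is less than one. □

Fix such a matching, and give each edge a sign $\sigma_e\in\{\pm1\}$. For functions $t_v:G\to\mathbb R$, $v\in W$, write
$$\hat t_v(\alpha)=\sum_{a\in G}(-1)^{\alpha\cdot a}\,t_v(a).$$
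We call $h_v=\hat t_v(0)$ the *load* of $v$. The *residual* of an edge $e$ joining $(v,\alpha)$ to $(w,\beta)$ is
$$\rho_e=\hat t_v(\alpha)-\sigma_e\hat t_w(\beta).$$

The next proof uses Maurey's empirical method at several scales, as in work on Fourier measurements [16].

**Lemma 3** *The signs can be chosen so that every nonnegative family $(t_v)$ with all loads at most $4D$ satisfies*
$$\sum_v\sum_{\alpha\ne0}\hat t_v(\alpha)^2=O\Big(\ell\sum_e\rho_e^2+\ell^3mD^2\Big).$$

*Proof* For $\eta\in\{1,2,4,\dots,4D\}$, put $N_\eta=\lceil512(D/\eta)^2\ln(2D)\rceil$. An *$\eta$-sketch* is a family $(s_v)$ in which each $s_v$ is an average of $N_\eta$ functions from $\{0\}\cup\{4D\,\mathbf1_{\{a\}}:a\in G\}$. There are at most $\exp(H_\eta)$ such sketches, where
$$H_\eta=2mN_\eta\ln(D+1)=O(m\ell^2D^2/\eta^2).$$

Every family $(t_v)$ as in the statement has an $\eta$-sketch with

$$|\hat s_v(\alpha)-\hat t_v(\alpha)|\le\eta/4\qquad\text{at every port}. \tag{13}$$

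Indeed, at a vertex $v$, take $N_\eta$ independent samples, each equal to $4D\,\mathbf1_{\{a\}}$ with probability $t_v(a)/(4D)$ and to $0$ otherwise. By Hoeffding's inequality, (13) fails at a given port with probability at most $2\exp(-N_\eta\eta^2/(512D^2))\le1/D$. There are only $D-1$ ports at $v$, so a suitable $s_v$ exists.

For a sketch $s$, let $F(s)$ be the set of edges at both of whose ports $|\hat s|\ge\eta/2$. Such an edge is a *conflict* if $\hat s_v(\alpha)$ and $\sigma_e\hat s_w(\beta)$ have opposite signs.

Choose the signs independently and uniformly. The probability that fewer than a quarter of the edges of $F(s)$ are conflicts is at most $\exp(-|F(s)|/8)$. Since $\sum_\eta\exp(-H_\eta)<1$, a union bound gives signs with the following property: for every $\eta$ and every $\eta$-sketch with $|F(s)|\ge16H_\eta$, at least a quarter of $F(s)$ consists of conflicts.

Now fix $(t_v)$, put $S=\sum_e\rho_e^2$, and take a sketch satisfying (13). Every conflict has $|\rho_e|\ge\eta/2$. Hence
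$$|F(s)|\le16H_\eta+16S/\eta^2.$$
An edge having a port with $|\hat t|\ge\eta$ either has $|\rho_e|\ge\eta/4$ or belongs to $F(s)$. The number of such ports is therefore $O(H_\eta+S/\eta^2)$.

It follows that the ports with $\eta\le|\hat t|<2\eta$ contribute $O(m\ell^2D^2+S)$ to the sum of squares. There are $\ell+3$ values of $\eta$, no coefficient exceeds $4D$ in absolute value, and the ports with $|\hat t|<1$ contribute at most $2mD$. Summing proves the lemma. □

### 4.2 The instance

There is one item for each triple $(v,a,i)\in W\times G\times\{1,\dots,D\}$, giving $n_0=2mD^2$ items. Put $t_v(a)=\sum_ix_{v,a,i}$, and let $\bar h$ be the average load. Loads and residuals are now linear forms in $x$.

Fix a positive integer $\tau$ with $\tau/(\tau+2)\ge\lambda$. Define $Q$ and $\Sigma$ by

$$x^TQx=\sum_{v,a}t_v(a)^2,\qquad x^T\Sigma x=\frac1D\sum_e\rho_e^2+\sum_v(h_v-\bar h)^2+\tau\|x\|^2. \tag{14}$$

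There is a single row, with mean zero and covariance matrix $\Sigma$. Its capacity $d$ is a rational number with

$$2\tau mD\le(d/z)^2\le4\tau mD. \tag{15}$$

The chance constraint is exactly $z^2x^T\Sigma x\le d^2$. We have $\Sigma\succeq\tau I$, and the diagonal entries of $\Sigma$ are at most $\tau+2$. Thus (A1) holds.

The next lemma uses the construction of Grigoriev [10] and Schoenebeck [17]. For its use with constraints given by linear codes, see [4,20].

**Lemma 4** *This instance has $\mathrm{SDP}_r\ge2mD^2$.*

*Proof* For labelings $\omega\in G^W$, consider the characters $\varphi_\chi(\omega)=(-1)^{\sum_v\chi_v\cdot\omega_v}$. Call $\chi$ *derivable* if $|\chi|\le2r$ and $\chi=\partial F$ for some edge set with $|F|\le R$. Lemma 2, applied to a symmetric difference, shows that $F$ is unique. Set
$$\tilde{\mathbb E}\varphi_\chi=\prod_{e\in F}\sigma_e$$
for derivable $\chi$, and set $\tilde{\mathbb E}\varphi_\chi=0$ for every other $\chi$ with $|\chi|\le2r$. In particular, $\tilde{\mathbb E}1=1$.

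Suppose that $\chi=\partial F$ and $\chi'=\partial F'$ are derivable and that $|\chi+\chi'|\le2r$. Since $|F\triangle F'|\le2R$, Lemma 2 gives $|F\triangle F'|\le2r\ell=R$. Hence $\chi+\chi'$ is derivable, and

$$\tilde{\mathbb E}\varphi_{\chi+\chi'}=\tilde{\mathbb E}\varphi_\chi\cdot\tilde{\mathbb E}\varphi_{\chi'}. \tag{16}$$

Having a derivable sum is therefore an equivalence relation on $\{\chi:|\chi|\le r\}$. Choose a representative $\chi_0$ in each class, and put $\epsilon_\chi=\tilde{\mathbb E}\varphi_{\chi+\chi_0}$ for $\chi$ in that class. By (16), $\tilde{\mathbb E}[\varphi_\chi\varphi_{\chi'}]$ equals $\epsilon_\chi\epsilon_{\chi'}$ within a class and zero between classes. This matrix is positive semidefinite.

If $|\chi|\le2r-2$, then $\chi$ is derivable exactly when $\chi+\partial\{e\}$ is. Thus (16) also gives

$$\tilde{\mathbb E}\big[(1-\sigma_e\varphi_{\partial\{e\}})\varphi_\chi\big]=0\qquad\text{for every edge }e. \tag{17}$$

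Substitute $x_{v,a,i}=\mathbf1\{\omega_v=a\}$. A polynomial of degree $j$ in $x$ becomes a combination of characters with $|\chi|\le j$. We obtain a functional on polynomials of degree at most $2r$ that respects $x_i^2=x_i$ and is nonnegative on squares.

Under this substitution,
$$h_v=D,\qquad\|x\|^2=2mD,\qquad\rho_e^2=2D^2(1-\sigma_e\varphi_{\partial\{e\}}),\qquad x^TQx=2mD^2.$$
For $\deg f\le r-1$, equations (15) and (17) give
$$\tilde{\mathbb E}\big[(d^2-z^2x^T\Sigma x)f^2\big]=(d^2-2\tau mDz^2)\,\tilde{\mathbb E}f^2\ge0.$$
The other polynomial in (9) is the positive constant $d$. We have constructed a solution of level $r$ with value $2mD^2$. □

**Lemma 5** *This instance has $\mathrm{OPT}=O(\ell^3mD)$.*

*Proof* Let $x$ be feasible. By (14) and (15),
$$\bar h\le2D,\qquad\sum_v(h_v-\bar h)^2\le4\tau mD,\qquad\sum_e\rho_e^2\le4\tau mD^2.$$
Call $v$ *overloaded* if $h_v>4D$. For such a vertex,
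$$\sum_at_v(a)^2\le h_v^2\le4(h_v-\bar h)^2.$$
The overloaded vertices therefore contribute at most $16\tau mD$ to the objective.

Replace $t_v$ by zero at these vertices. By Parseval's identity,
$$\sum_\alpha\hat t_v(\alpha)^2=D\sum_at_v(a)^2,$$
the squares of the removed coefficients sum to $O(mD^2)$. Each residual involves two coefficients, and each port belongs to one edge. The new residuals thus still satisfy $\sum_e\rho_e^2=O(mD^2)$.

Lemma 3 now applies. The remaining objective is
$$\frac1D\Big(\sum_vh_v^2+\sum_v\sum_{\alpha\ne0}\hat t_v(\alpha)^2\Big)=O(\ell^3mD).\qquad\square$$

**Theorem 3** *There are constants $c,C>0$ with the following property. For all integers $r\ge1$ and $n\ge Cr$, some instance of* (1) *with $n$ items satisfies* (A1)–(A2) *and*
$$\frac{\mathrm{SDP}_r}{\mathrm{OPT}}\ge c\,\frac{(n/r)^{1/3}}{\ln^{10/3}(n/r)}.$$
*The instance has one row, with mean zero and positive definite covariance matrix, and $Q$ is a positive semidefinite 0–1 matrix.*

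*Proof* Choose the largest $\ell$ for which $n_0=4C_2r\ell D^3$ is at most $n$. For large $C$, we have $\ell\ge8$ and $n_0\ge n/9$. Hence
$$\ell=O(\ln(n/r)),\qquad D=\Omega\big((n/(r\ell))^{1/3}\big).$$
Add $n-n_0$ items with no profit and with independent weights of mean zero and variance $\tau$. This preserves (A1) and the optimum, and the new variables can be set to zero in Lemma 4.

By (15), $d=\Omega(\sqrt{mD})=\Omega(n^{1/4})$, while all standard deviations are bounded by a constant. Thus (A2) holds for large $C$. Lemmas 4 and 5 give a gap of $\Omega(D/\ell^3)$, as claimed. □

**Corollary 1** *Consider the instances of* (1) *that satisfy* (A1)–(A2) *and have at most polynomially many rows in $n$. For $3\le r\le(\log n)^{O(1)}$, the worst-case value of $\mathrm{SDP}_r/\mathrm{OPT}$ is $n^{1/3}$ up to powers of $\log n$. For $3\le r\le n^{o(1)}$, it is $n^{1/3+o(1)}$.*

*Proof* Combine Theorems 2 and 3 with $\mathrm{SDP}_r\le\mathrm{SDP}_3$. □

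When $r$ is a power of $n$, the matching upper bound comes from formulation (6)–(7), and we have not proved it for $\mathrm{SDP}_r$ itself. The instances of Theorem 3 use negative correlations within the row, so they do not determine the exponent when all correlations are nonnegative.

## References

1. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: Proc. FOCS (2011)
2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
3. Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., Vijayaraghavan, A.: Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In: Proc. STOC (2010). arXiv:1001.2891
4. Bhaskara, A., Charikar, M., Guruswami, V., Vijayaraghavan, A., Zhou, Y.: Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In: Proc. SODA (2012)
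5. Charikar, M., Hajiaghayi, M., Karloff, H.: Improved approximation algorithms for label cover problems. Algorithmica **61**, 190–206 (2011)
6. Cheng, J., Houda, M., Lisser, A.: Chance constrained 0–1 quadratic programs using copulas. Optim. Lett. **9**, 1283–1295 (2015)
7. Feige, U., Kortsarz, G., Peleg, D.: The dense $k$-subgraph problem. Algorithmica **29**, 410–421 (2001)
8. Feige, U., Seltser, M.: On the densest $k$-subgraph problem. Technical report, Weizmann Institute (1997)
9. Goyal, V., Ravi, R.: A PTAS for the chance-constrained knapsack problem with random item sizes. Oper. Res. Lett. **38**, 161–164 (2010)
10. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
11. Jones, C., Potechin, A., Rajendran, G., Xu, J.: Sum-of-squares lower bounds for densest $k$-subgraph. In: Proc. STOC (2023)
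12. Kapoor, S., Kaul, H.: Approximating quadratic 0-1 programming via SOCP. arXiv:1312.7042 (2013)
13. Klimm, M., Pfetsch, M.E., Raber, R., Skutella, M.: Packing under convex quadratic constraints. Math. Program. **192**, 361–386 (2022)
14. Lasserre, J.B.: An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. SIAM J. Optim. **12**, 756–769 (2002)
15. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**, 1679–1706 (1994)
16. Rudelson, M., Vershynin, R.: On sparse reconstruction from Fourier and Gaussian measurements. Commun. Pure Appl. Math. **61**, 1025–1045 (2008)
17. Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: Proc. FOCS (2008)
18. Tanner, R.M.: A recursive approach to low complexity codes. IEEE Trans. Inf. Theory **27**, 533–547 (1981)
19. Taylor, R.: Approximation of the quadratic knapsack problem. Oper. Res. Lett. **44**, 495–497 (2016). arXiv:1509.01866
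20. Tulsiani, M.: CSP gaps and reductions in the Lasserre hierarchy. In: Proc. STOC (2009)
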